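\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ATE}{\mathrm{ATE}}
\newcommand{\WATE}{\mathrm{WATE}}
\newcommand{\est}{\widehat{\mathrm{WATE}}}
\newcommand{\meanin}{\frac1n\sum_{i=1}^n}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

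\title{Average treatment effects from homophilic networks:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of asymptotic normality, with the efficient variance, for the treatment effect estimator that \citet{starck} builds from a homophilic network. A law of large numbers identifies the estimator's weights, and the Efron--Stein inequality reduces the remainder to a constant. The argument needs two derivatives, two moments, and no smoothness of the link function. It also shows that the original theorem is false as stated, because that constant need not be negligible. For direct friends and mean degrees of at least logarithmic order, I determine exactly when the original conclusion holds. Higher-order friends are covered when the link function has bounded support.
\end{abstract}

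\section{Introduction}

Confounders such as ability are rarely recorded, but they leave a trace in who befriends whom. \citet{starck} turns this observation into an estimator: each individual's potential outcomes are imputed from the treated and untreated people near her in the network. His main result, Theorem 2.3, states that the average of the imputed contrasts is $\sqrt n$-consistent, asymptotically normal, and as efficient as if the confounders had been observed. \medskip

The original argument has many parts. It splits the error in the weights into four terms, a step carried out for direct friends only. It then introduces two infeasible regression estimators, expands one of them to a high order, and invokes uniform rates for the derivatives of kernel estimators. A moment bound and the consistency of the variance estimator are referred to \citet{linhan}. \medskip

This paper dispenses with those steps. The estimator applies one averaging matrix twice, and the limit of its weights follows in two lines from a law of large numbers within comparison groups. The remainder barely moves when one individual is deleted, so it equals its expectation up to $o_p(n^{-1/2})$. These two observations give the limit distribution. Apart from the i.i.d.\ limit theorems, the only tools are the Chernoff and Efron--Stein inequalities. \medskip

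The expectation of the remainder is a bias, and computing it shows that \emph{the theorem cannot be proved as printed}. With uniform covariates on a square, a Gaussian link function and a randomized treatment, all its hypotheses can hold while the normalized error diverges. Two further examples show that it can fail for heavy-tailed link functions and for bounded degrees. I therefore prove a corrected statement, for regular supports and mean degrees of at least logarithmic order. In that setting and for direct friends, it delivers the original conclusion, under the original rates, in every case in which that conclusion is true. Section \ref{sec:scope} lists the cases I do not cover.

\paragraph{Related literature}
I know of no proof of the theorem other than the original one. The fact that imputation weights approach inverse propensity scores, and the form of the variance estimator, come from \citet{linhan}. Smoothing the residuals a second time is the twicing of \citet{tukey}, whose effect on the bias of semiparametric estimators is studied by \citet{nhr}. The Efron--Stein inequality has been applied to local averaging estimators by \citet{dglw} and \citet{cku}, among others. \medskip

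The cancellation of first-order matching bias by symmetry goes back to \citet{ai}. \citet{vty} extend it to supports with a boundary, and their conditions and rates for nearest-neighbor matching are the closest analogue of those below. \citet{gkbd} compare averages over friends with Nadaraya--Watson estimators in the latent space. The covering and chaining arguments behind Lemma \ref{lem} are standard for geometric graphs \citep{penrose}.

\section{Treatment effects with network comparison groups}

\subsection{Notation and baseline assumptions}

The vectors $(X_i,T_i,Y_i(0),Y_i(1))$, $i=1,\dots,n$, are i.i.d. The treatment $T_i\in\{0,1\}$ and the outcome $Y_i=Y_i(T_i)$ are observed, while the covariates $X_i\in\cX\subset\R^d$ need not be. Let
\[
p(x)=\Prob[T_i=1\mid X_i=x],\quad \mu_t(x)=\E[Y_i(t)\mid X_i=x],\quad \sigma_t^2(x)=\Var[Y_i(t)\mid X_i=x],
\]
and $\ATE=\E[Y_i(1)-Y_i(0)]$. The norm $\|\cdot\|$ on $\R^d$ is arbitrary, and $B_u(x)$ is its closed ball of radius $u$ around $x$. The positive constants $c$ and $C$ may change from line to line but do not depend on $n$.

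\begin{assumption}[Data]\label{a:data}\ \\
a) $(Y_i(0),Y_i(1))$ is independent of $T_i$ given $X_i$, $c\le p\le 1-c$, and $\E[Y_i(t)^2]<\infty$.\\
b) $X_i$ has a density $f\ge c$ on $\cX$. The functions $f,p,\mu_0,\mu_1$ are restrictions to $\cX$ of twice continuously differentiable functions on $\R^d$.
\end{assumption}

\begin{assumption}[Support]\label{a:support}
$\cX$ is compact, and:\\
(S1) $B_u(x)\cap\cX$ has volume at least $cu^d$ for all $x\in\cX$ and $u\le1$;\\
(S2) the points of $\cX$ within distance $u$ of its boundary have volume at most $Cu$;\\
(S3) any $x,y\in\cX$ are joined in $\cX$ by a curve of length at most $C\|x-y\|$.
\end{assumption}

Convex bodies and closures of bounded connected Lipschitz domains satisfy Assumption \ref{a:support}.

\subsection{Network formation and comparison groups}

Individuals $i\neq j$ are friends, $W_{ij}=1$, when $\eta_{ij}\le g(s_n\|X_i-X_j\|)$. The $\eta_{ij}=\eta_{ji}$ are uniform on $[0,1]$ and independent of each other and of the data. The comparison group $\cC_i$ consists of the individuals $j\neq i$ who are at most $M=M_n$ links away from $i$, and $\cC_{it}=\{j\in\cC_i: T_j=t\}$. Put
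\[
h=1/s_n,\qquad \lambda_n=nh^d,\qquad r=Mh,\qquad \kappa=nr^d .
\]
These are the scales of a link's length, of the mean degree, of a group's radius, and of a group's size.

\begin{assumption}[Network]\label{a:net}
The function $g:[0,\infty)\to[0,1]$ is nonincreasing, and $0<\int_{\R^d} g(\|y\|)\|y\|^2\,dy<\infty$. Moreover, $r\to0$ and $\lambda_n\ge C_0\ln n$, where $C_0$ is a sufficiently large constant determined by $g$ and the law of $(X_i,T_i)$. Finally, one of the following holds:\\
(F) $M=1$;\\
(H) $2\le M=o(\ln n)$, $g$ has bounded support, and $Mnr^{d+2}\to0$.
\end{assumption}

The three assumptions are in force for all numbered results. The first result says that groups have comparable sizes and obey a law of large numbers.

\begin{lemma}\label{lem}
a) With probability $1-O(n^{-5})$, the network is connected and, for all $i$ and $t$, we have $c\kappa\le|\cC_{it}|\le C\kappa$ and $B_{2r}(X_i)$ contains at most $C\kappa$ individuals.\\
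b) There is a constant $v>0$ such that, for every continuous $\phi$ on $\cX\times\{0,1\}$,
\[
\frac1{v\kappa}\sum_{j\in\cC_1}\phi(X_j,T_j)\longrightarrow f(X_1)\,\E[\phi(X_1,T_1)\mid X_1]\quad\text{in }L^1 .
\]
\end{lemma}

\subsection{ATE inference}

The estimator of \citet{starck} sets
\[
\hat\mu_t(X_i)=\frac1{|\cC_{it}|}\sum_{j\in\cC_{it}}Y_j,\qquad
\hat Y_i(t)=\frac1{|\cC_{it}|}\sum_{j\in\cC_{it}}\bigl(Y_j-\hat\mu_t(X_j)+\hat\mu_t(X_i)\bigr),
\]
and defines $\est$ as the mean of $\hat Y_i(1)-\hat Y_i(0)$ over the giant component $\cG$. Its target is $\WATE=\E[\mu_1(X_i)-\mu_0(X_i)\mid i\in\cG]$. His Theorem 2.3 asserts that
\begin{equation}\label{claim}
\sqrt n\,(\est-\WATE)\dto N(0,V),
\end{equation}
where
\[
V=\E\left[\frac{\sigma_1^2(X_i)}{p(X_i)}+\frac{\sigma_0^2(X_i)}{1-p(X_i)}\right]+\Var[\mu_1(X_i)-\mu_0(X_i)]
\]
is the efficiency bound of \citet{hahn}. In his statement the sample size and the moments in $V$ refer to $\cG$. By Lemma \ref{lem}a), this makes no asymptotic difference here, and $\WATE=\ATE+O(n^{-5})$. The theorem also asserts the consistency of\footnote{The printed formula for the weight $a_{it}$ has $T_j$ in place of $T_i$. I use the weight that appears in the original proof.}
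\[
\hat V=\meanin\bigl(\hat\zeta_{i1}-\hat\zeta_{i0}-\est\bigr)^2,\qquad
\hat\zeta_{it}=\hat\mu_t(X_i)+a_{it}\bigl(Y_i-\hat\mu_t(X_i)\bigr),
\]
where $a_{it}=\one(T_i=t)\sum_{j\in\cC_i}|\cC_{jt}|^{-1}$. \medskip

The original hypotheses ask, for some $L\ge3$, that $f,p,\mu_t,g$ have bounded continuous derivatives of order $L$, that $\int g(\|y\|)\|y\|^L dy<\infty$, and that
\begin{equation}\label{rates}
\sqrt{\E|\cC_i|}\;r^2\to0,\qquad
\sqrt n\,\inf_i(\psi_i\lambda_n)^{-M}r^\ell\ln n\to0\ \ (2\le\ell<L),\qquad
\sqrt n\,r^L\to0,
\end{equation}
where $\psi_i=f(X_i)\int g(\|y\|)dy$.\footnote{The original appendix uses the middle condition with $s_n^{\ell}$ in place of $r^\ell$. For $M=1$ and $\ell=L-1$, that version contradicts the last condition, since their product would give $s_n^{d-1}\ln n\to0$.} The limit distribution can be found without them.

\begin{theorem}[Asymptotic normality]\label{thm}
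There is a deterministic sequence $B_n\to0$ such that
\[
\sqrt n\,(\est-\WATE-B_n)\dto N(0,V)\qquad\text{and}\qquad \hat V\pto V .
\]
\end{theorem}

Thus \eqref{claim} holds exactly when $\sqrt nB_n\to0$. To describe $B_n$ for direct friends, let $\bar A_t\phi(x)=\E[\phi(X_j)\mid X_i=x,\,W_{ij}=1,\,T_j=t]$ be the population average over friends in arm $t$, and let
\[
\beta_t=-\E\bigl[(I-\bar A_t)^2\mu_t(X_i)\bigr].
\]

\begin{proposition}[Bias]\label{prop}
a) If $g$ has bounded support, then $B_n=O(Mr^2)$.\\
b) If $M=1$, then $B_n=\beta_1-\beta_0+O(h^2/\lambda_n)$ and $\beta_t=O(h^2)$.
\end{proposition}

For $M=1$ and $\ell=2$, the middle condition in \eqref{rates} implies $\sqrt n\,h^2/\lambda_n\to0$. The corrected form of the original theorem follows at once.

\begin{corollary}\label{cor}
a) If $\sqrt n\,Mr^2\to0$, then \eqref{claim} holds.\\
b) If $M=1$ and \eqref{rates} holds, then \eqref{claim} holds if and only if $\sqrt n\,(\beta_1-\beta_0)\to0$.
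\end{corollary}

When $d\ge2$, the condition in a) implies the rate condition in (H). The order $h^2$ of $\beta_t$ is due to the boundary of $\cX$. If the $\mu_t$ are flat near the boundary and $\min(L,d)\le4$, the original hypotheses already imply the condition in b); see Appendix \ref{b:flat}.

\subsection{Scope of the results}\label{sec:scope}

The results need less smoothness than the original, but they add a regular support and three further restrictions. None of the three can simply be dropped.

\begin{enumerate}
\item \emph{A condition on the bias.} Appendix \ref{b:boundary} gives a model with $M=1$ that satisfies all the original hypotheses and in which $\sqrt n(\est-\WATE)\pto\infty$.
\item \emph{A tail condition on $g$ when $M\ge2$.} Appendix \ref{b:tails} gives a model with fixed $M$ that satisfies the original hypotheses and in which the estimator is inconsistent.
\item \emph{A lower bound on degrees.} Appendix \ref{b:sparse} shows that, when $g$ has bounded support and $\lambda_nM^d=o(\ln n)$, the estimator is undefined with probability approaching one. For fixed $M$, the order $\ln n$ is therefore the right one.
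\end{enumerate}

These examples do not settle every excluded case. I prove no limit theorem for $\lambda_n<C_0\ln n$, in particular none for bounded degrees with a modified estimator. For $M\ge2$, I prove none outside (H), which leaves open light-tailed link functions such as the Gaussian.

\begin{remark}
Groups defined by a fixed number of friends in common are covered under (H) with $M=2$. In the proofs, the common friends take the place of the chain of links that witnesses $j\in\cC_i$, and only the constants change.
\end{remark}

\section*{Appendix A: Proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

After rescaling $s_n$ by a constant, we may assume that $g>0$ on $[0,1)$ and, if the support is bounded, that $g=0$ on $(1,\infty)$. For $u\in\R^d$, I write $g(u)$ for $g(\|u\|)$. Throughout, $n$ is large. Two standard inequalities are used \citep[Chapters 2 and 3]{blm}.

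\begin{itemize}
\item \emph{Chernoff.} A sum of independent indicators with mean $m$ lies outside $[m/2,2m]$ with probability at most $2e^{-m/8}$.
\item \emph{Efron--Stein.} If $F$ is a square-integrable function of independent $Z_1,\dots,Z_n$, and $F^{(l)}$ is any function of $(Z_j)_{j\ne l}$, then $\Var[F]\le\sum_l\E[(F-F^{(l)})^2]$.
\end{itemize}

\subsection{Lemma \ref{lem}}

\begin{proof}
Fix $\epsilon\in(0,1/4]$ and $2\le m\le\max(M,2)$. If $X_i$ and $X_j$ are joined in $\cX$ by a curve of length at most $(1-3\epsilon)mh$, then
\begin{equation}\label{chain}
\Prob[\,i\text{ and }j\text{ are more than }m\text{ links apart}\mid X_i,X_j]\le Cm\,e^{-c_\epsilon\lambda_n}.
\end{equation}
To see this, cut the curve into $m$ equal arcs and center a ball of radius $\epsilon h$ at each of the $m-1$ cuts. By (S1) and Chernoff, a given ball holds at least $c_\epsilon\lambda_n$ individuals, except with probability $2e^{-c_\epsilon\lambda_n}$. Condition on the covariates. Walk from $i$ to an unvisited friend in each successive ball, avoiding $j$, and require the last one to be a friend of $j$ too. Each step inspects new links, each present with probability at least $g(1-\epsilon)>0$. Since $m=o(\lambda_n)$, a step fails with probability at most $e^{-c_\epsilon\lambda_n}$. This proves \eqref{chain}. \medskip

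\textbf{Part a)} The following events are polynomially many and each fails with probability $O(Me^{-c\lambda_n})$, so a union bound applies when $C_0$ is large. Given $X_i$, the number of other individuals of either arm within a fixed multiple of $r$ is binomial with mean of exact order $\kappa$, by (S1). Under (F) the same is true of $|\cC_{it}|$. Under (H), every member of $\cC_i$ is within $r$ of $X_i$, and $\cC_i$ contains every other individual within $cr$, by (S3) and \eqref{chain} with $m=M$, $\epsilon=1/4$. Chernoff now gives all the bounds on counts.

By \eqref{chain} with $m=2$, individuals within $ch$ of each other belong to the same component. Cover $\cX$ by $O(n)$ balls of radius $ch/4$ centered in $\cX$. All of them are occupied and $\cX$ is connected, so the network is connected. \medskip

\textbf{Part b)} Under (F), take $v=\int g(u)du$ and condition on $X_1=x$. The left side is a sum of i.i.d.\ terms with total variance $O(1/\kappa)$. Its mean is bounded and, for interior $x$, tends to the right side. Dominated convergence concludes.

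Under (H), let $v$ be the volume of the unit ball. The same argument applies with $\cC_1$ replaced by the set of other individuals in $B_r(x)$. This set contains $\cC_1$. For interior $x$, \eqref{chain} bounds the expected size of the difference by $C\kappa(\epsilon+Me^{-c_\epsilon\lambda_n})$. Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{Theorem \ref{thm}}

\begin{proof}
Fix an arm $t$ and drop it from the notation. Let $D_i=\one(T_i=t)$, $N_i=|\cC_{it}|$, $\pi(x)=\Prob[T_i=t\mid X_i=x]$, $q=\pi f$, and $\varepsilon_i=Y_i(t)-\mu(X_i)$. A function of $(X_i,T_i)$ is identified with the vector of its sample values. Let $\cF$ be generated by the covariates, the treatments and the links. Given $\cF$, the $\varepsilon_i$ are independent with mean zero and variance $\sigma^2(X_i)$.

Define a stochastic matrix by $A_{ij}=\one(j\in\cC_{it})/N_i$, with the convention $A_{ij}=\one(j=i)$ if $N_i=0$. Let $\cE$ be the event in Lemma \ref{lem}a). On $\cE$ we have $\hat\mu=A(\mu+\varepsilon)$ and $\hat Y(t)=(2A-A^2)(\mu+\varepsilon)$. Hence
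\begin{equation}\label{decomp}
\sum_i\hat Y_i(t)=\sum_i\mu(X_i)+\sum_i b_i\varepsilon_i+F,
\end{equation}
where, with $\iota$ the vector of ones,
\[
a=A'\iota,\qquad b=2a-A'a,\qquad F=-\iota'(I-A)^2\mu .
\]

\paragraph{Main term}
Write $u\approx\tilde u$ if $n^{-1}\sum_i|u_i-\tilde u_i|\pto0$. Products and ratios of vectors are entrywise. On $\cE$, the symmetric matrix $K_{ij}=\one(j\in\cC_i)/(v\kappa)$ has bounded row and column sums, so it preserves both boundedness and $\approx$. Also $c\le KD\le C$ and $A'u=D\cdot K(u/KD)$. Lemma \ref{lem}b) and exchangeability give $K\phi\approx f\,\E[\phi\mid X]$, and in particular $KD\approx q$. Therefore
\begin{equation}\label{weights}
a\approx D\cdot K\frac1q\approx\frac D\pi,\qquad
A'a\approx D\cdot K\frac{D}{\pi q}\approx\frac D\pi,\qquad
A\mu=\frac{K(D\mu)}{KD}\approx\mu ,
\end{equation}
and all these vectors are bounded on $\cE$. It follows that $b\approx D/\pi$.

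Let $u\approx0$ be $\cF$-measurable and bounded on $\cE$. On that event, for every $z>0$,
\[
\meanin u_i^2\sigma^2(X_i)\le \frac{Cz}n\sum_i|u_i|+\frac Cn\sum_i\sigma^2(X_i)\one(\sigma^2(X_i)>z).
\]
Since $\sigma^2(X_i)$ is integrable, the left side tends to zero in probability. Markov's inequality given $\cF$ then yields
\begin{equation}\label{noise}
\frac1{\sqrt n}\sum_iu_i\varepsilon_i\pto0\qquad\text{and}\qquad\meanin u_i^2\varepsilon_i^2\pto0 .
\end{equation}
So $b$ can be replaced by $D/\pi$ in \eqref{decomp}, at a cost of $o_p(\sqrt n)$.

\paragraph{Remainder}
I show that $\Var[F]=o(n)$. Write $F$ as a sum over triples $\gamma=(i,j,k)$:
\[
F=\sum_\gamma w_\gamma\Delta_\gamma,\qquad w_\gamma=A_{ij}A_{jk},\qquad \Delta_\gamma=2\mu(X_j)-\mu(X_i)-\mu(X_k).
\]
The weights of the triples that start at a given $i$ sum to one. A superscript $(l)$ marks a quantity recomputed after deleting individual $l$ and her links. Efron--Stein applies with $Z_l=(X_l,T_l,(\eta_{lj})_{j<l})$. Let $\cE'$ be the event that $\cE$ holds for the sample and for all $n$ reduced samples. Its complement has probability $O(n^{-4})$, and $|F|,|F^{(l)}|\le Cn$, so
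\begin{equation}\label{es}
\Var[F]\le\E\Bigl[\one(\cE')\,\max_l|F-F^{(l)}|\,\sum_l|F-F^{(l)}|\Bigr]+o(1).
\end{equation}

Consider the sum first, on $\cE'$. A membership $j\in\cC_{it}$ is witnessed by a chain of at most $M$ links, and survives every deletion outside that chain. Hence a triple of positive weight is destroyed by at most $2M+1$ of the $n$ deletions, and $\sum_{l\neq i}(N_i-N_i^{(l)})\le MN_i$. A deletion creates no new triple, and for a surviving one
\[
0\le\frac{w_\gamma^{(l)}}{w_\gamma}-1=\frac{N_iN_j}{N_i^{(l)}N_j^{(l)}}-1\le \frac C\kappa\bigl(N_i-N_i^{(l)}+N_j-N_j^{(l)}\bigr).
\]
Thus $\sum_l|w_\gamma-w_\gamma^{(l)}|\le CMw_\gamma$. As $\mu$ is Lipschitz and $w_\gamma\le C\kappa^{-2}$,
\begin{equation}\label{total}
\sum_l|F-F^{(l)}|\le CM\sum_\gamma w_\gamma|\Delta_\gamma|\le\frac{CM}\kappa\sum_i\sum_{j\in\cC_i}\|X_i-X_j\| .
\end{equation}
Under either (F) or (H), $\E[\one(j\in\cC_i)\|X_i-X_j\|]\le Cr^{d+1}$. The right side of \eqref{total} therefore has expectation $O(Mnr)$.

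Now consider the maximum. Under (F), $l$ belongs to $O(\kappa^2)$ triples of positive weight, each of weight $O(\kappa^{-2})$. She is a friend of $i$ or $j$ in $O(\kappa^3)$ others, whose weights change by $O(\kappa^{-3})$, and no other weight changes. So $|F-F^{(l)}|\le C$. Under (H), only triples that start within $2r$ of $X_l$ are affected, and $|\Delta_\gamma|\le Cr$. So $|F-F^{(l)}|\le C\kappa r$.

By \eqref{es}, $\Var[F]/n$ is at most $Ch+o(1)$ under (F) and $CMnr^{d+2}+o(1)$ under (H). Both bounds tend to zero.

\paragraph{Conclusion}
Restore the index $t$. Put $\zeta_{it}=\mu_t(X_i)+\one(T_i=t)\varepsilon_{it}/\pi_t(X_i)$ and $B_n=\E[F_1-F_0]/n$. The second inequality in \eqref{total} gives $B_n=O(r)$. We have shown that
\[
\est=\meanin(\zeta_{i1}-\zeta_{i0})+B_n+o_p(n^{-1/2}).
\]
The summands are i.i.d.\ with mean $\ATE=\WATE+O(n^{-5})$ and variance $V$, so the central limit theorem gives the first claim.

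For the second, note that in each arm, on $\cE$,
\[
\hat\zeta-\zeta=(1-a)\cdot(A\mu-\mu+A\varepsilon)+(a-D/\pi)\cdot\varepsilon,
\qquad
\E\Bigl[\sum_i(A\varepsilon)_i^2\Bigm|\cF\Bigr]\le\frac C\kappa\sum_j\sigma^2(X_j).
\]
With \eqref{weights} and \eqref{noise}, this gives $n^{-1}\sum_i(\hat\zeta_{it}-\zeta_{it})^2\pto0$. Since $\est\pto\ATE$, the triangle inequality and the law of large numbers give $\hat V\pto V$.
\end{proof}

\subsection{Proposition \ref{prop}}

\begin{proof}
Fix an arm again. By exchangeability $\E[F]/n=\E[\xi]$, where $\xi$ is the sum of $w_\gamma\Delta_\gamma$ over the triples that start at individual $1$. \medskip

\textbf{Part a)} Condition on $X_1=x$ and on $T_1$. Since $|\xi|\le Cr$, the points $x$ within $2r$ of the boundary contribute $O(r^2)$, by (S2). For the other points, $\xi$ depends only on the individuals in $B_{2r}(x)\subset\cX$. At a cost of $O(r^2)$, replace $\mu$ by its linearization at $x$.

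Delete each individual $l\ne1$ in this ball, independently, with probability
\[
1-\frac{\min_{B_{2r}(x)}q_{T_l}}{q_{T_l}(X_l)}\le Cr ,\qquad\text{where } q_t=\pi_tf,
\]
and mark the recomputed quantities with a star. In each arm, the survivors have a constant density on the ball. The law of their covariates, treatments and links is thus invariant under the reflection $y\mapsto2x-y$, which changes the sign of every $\Delta_\gamma$. Hence $\xi^*$ has mean zero.

A triple that starts at $1$ can lose weight only if one of at most $2M$ witnesses is deleted, which has probability $O(Mr)$ given the original sample. These triples have total weight one both before and after the deletions, so
\[
\E\sum_\gamma|w_\gamma-w_\gamma^*|=2\,\E\sum_\gamma(w_\gamma-w_\gamma^*)_+\le CMr .
\]
As $|\Delta_\gamma|\le Cr$, we get $\E|\xi-\xi^*|\le CMr^2$. \medskip

\textbf{Part b)} Extend $f$ and $q$ by zero outside $\cX$. They are Lipschitz on $\cX$, so (S2) gives
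\begin{equation}\label{bv}
\int_\cX\bigl(|f(x+y)-f(x)|+|q(x+y)-q(x)|\bigr)\,dx\le C\|y\|\qquad(y\in\R^d).
\end{equation}
To \emph{freeze} an expression at $x$ is to replace the functions $f$ and $q$ in it by the constants $f(x)$ and $q(x)$. Let $m(x)=\int g(z)q(x+hz)dz$, which lies in $[c,C]$ on $\cX$, and let $\delta=\bar A\mu-\mu$, which is uniformly $O(h)$. By Fubini, reading $f/m$ as zero outside $\cX$,
\begin{equation}\label{beta}
\beta=\E[\delta(X_1)-\bar A\delta(X_1)]=\int_\cX\delta(x)\left[f(x)-q(x)\int g(u)\frac{f(x+hu)}{m(x+hu)}\,du\right]dx .
\end{equation}
The bracket vanishes when frozen at $x$. By \eqref{bv}, its absolute value integrates to $O(h)$. Hence $\beta=O(h^2)$.

It remains to compare $\beta$ with the mean of
\[
\xi=\sum_jA_{1j}\bigl(\mu(X_j)-\mu(X_1)\bigr)-\sum_{j,k}A_{1j}A_{jk}\bigl(\mu(X_k)-\mu(X_j)\bigr).
\]
Given $X_1$ and a nonempty $\cC_{1t}$, each member's covariates have the law that defines $\bar A$. So the first sum has mean $\E[\delta(X_1)]+O(n^{-5})$. In the second sum, the terms with $k=1$ are antisymmetric in $(1,j)$ and have mean zero. The mean of the second sum is therefore
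\[
J=(n-1)(n-2)\,\E\bigl[A_{12}A_{23}(\mu(X_3)-\mu(X_2))\bigr].
\]

Condition on individuals $1,2,3$ and the links among them, with $D_2=D_3=W_{12}=W_{23}=1$. Then $N_1=1+W_{13}+S_1$ and $N_2=1+D_1+S_2$, where $S=(S_1,S_2)$ is the sum of the $n-3$ i.i.d.\ pairs $(D_lW_{1l},D_lW_{2l})$. The law of a pair is determined by the means $h^dm_1$, $h^dm_2$ of its entries and the mean $h^dm_{12}$ of their product. Here $m_i=m(X_i)$. For each value of $(W_{13},D_1)$, define $\Psi$ by
\[
\E\left[\frac{\lambda_n^2}{N_1N_2}\right]=\frac1{m_1m_2}+\Psi(m_1,m_2,m_{12}).
\]
I claim that $\Psi$ and its gradient are uniformly $O(1/\lambda_n)$ on the convex set where $m_1,m_2\in[c,C]$ and $0\le m_{12}\le\min(m_1,m_2)$.

Indeed, $S_i$ has mean $\lambda_nm_i+O(1)$ and variance $O(\lambda_n)$, and it falls below half its mean with probability $O(e^{-c\lambda_n})$. By a second-order Taylor expansion, any fixed product of factors $\lambda_n/(S_i+z)$, with constants $z\ge1$, has expectation $\prod m_i^{-1}+O(1/\lambda_n)$. This bounds $\Psi$. Next, let $\nabla_i$ denote the forward difference in the $i$th coordinate. Adding one pair acts on the expectation of a function $\chi$ as the operator $I+h^d(m_1\nabla_1+m_2\nabla_2+m_{12}\nabla_1\nabla_2)$. The partial derivatives of $\E[\chi(S)]$ are thus $(n-3)h^d$ times the means of $\nabla_1\chi$, $\nabla_2\chi$ and $\nabla_1\nabla_2\chi$ at a sum of $n-4$ pairs. Take $\chi=\lambda_n^2/(N_1N_2)$ and use $\nabla_i(1/N_i)=-1/(N_i(N_i+1))$. The three derivatives are $-m_1^{-2}m_2^{-1}$, $-m_1^{-1}m_2^{-2}$ and $0$, each up to $O(1/\lambda_n)$. This proves the claim.

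Now put $X_2=x$, $X_1=x+hu$ and $X_3=x+hy$, so that $m_{12}=\int g(z)g(z-u)q(x+hz)dz$. Up to a factor $1+O(1/n)$, $J$ equals
\[
\int_\cX\iint g(u)g(y)\,f(x+hu)q(x)q(x+hy)\,\bigl(\mu(x+hy)-\mu(x)\bigr)\Bigl(\frac1{m_1m_2}+\bar\Psi\Bigr)du\,dy\,dx .
\]
Here $\bar\Psi$ averages $\Psi$ over independent indicators $W_{13}$ and $D_1$ with means $g(u-y)$ and $(q/f)(x+hu)$. The term $1/(m_1m_2)$ contributes exactly $\E[\bar A\delta(X_1)]$. In the other term, replace $\mu(x+hy)-\mu(x)$ by $h\nabla\mu(x)'y$ and freeze at $x$. By the claim, \eqref{bv} and the second moment of $g$, this costs $O(h^2/\lambda_n)$. The frozen integrand is odd in $(u,y)$ and integrates to zero. The remaining errors, $O(h/n)$ and $O(n^{-5})$, are also $O(h^2/\lambda_n)$. Hence $\E[\xi]=\beta+O(h^2/\lambda_n)$.
\end{proof}

\section*{Appendix B: Further results}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{B.\arabic{subsection}}

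\subsection{A counterexample from the boundary}\label{b:boundary}

Let $X_i$ be uniform on $[0,1]^2$, with the Euclidean norm. Take
\[
p=\tfrac12,\qquad \mu_0=0,\qquad \mu_1(x)=x_1(1-x_1),\qquad g(y)=e^{-y^2/2},\qquad M=1,\qquad s_n=n^{1/5},
\]
with independent standard normal errors. Then $\lambda_n=n^{3/5}$. The quantities in \eqref{rates} have orders $n^{-1/10}$, $n^{-1/10-\ell/5}\ln n$ and $n^{1/2-L/5}$. So the original hypotheses hold for every $L\ge3$, and so do Assumptions \ref{a:data}--\ref{a:net}.

Clearly $\beta_0=0$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The Gaussian kernel factorizes, so $\bar A_1$ acts on functions of the first coordinate through the kernel $\varphi_h(x-y)/G(x)$ on $[0,1]$, where $\varphi_h=h^{-1}\varphi(\cdot/h)$ and $G(x)=\Phi(x/h)-\Phi((x-1)/h)$. With $\delta=\bar A_1\mu_1-\mu_1$,
\begin{align*}
\beta_1&=\int_0^1\!\!\int_0^1\varphi_h(x-y)\frac{\delta(x)-\delta(y)}{G(x)}\,dx\,dy\\
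&=\frac12\int_0^1\!\!\int_0^1\varphi_h(x-y)\bigl(\delta(x)-\delta(y)\bigr)\Bigl(\frac1{G(x)}-\frac1{G(y)}\Bigr)dx\,dy .
\end{align*}
By symmetry about $1/2$, we may drop the factor $\frac12$ and integrate over $x+y\le1$. Put $x=hu$ and $y=hz$. For fixed $u$ we have $G(hu)\to\Phi(u)$ and
\[
\frac{\delta(hu)}h=\frac1{G(hu)}\int_0^{1/h}\varphi(z-u)(z-u)\bigl(1-h(z+u)\bigr)dz\longrightarrow\frac{\varphi(u)}{\Phi(u)} .
\]
Moreover $|\delta|\le Ch$ and $G\ge c$. On $u+z\le1/h$, both $1-G(hu)$ and $1-G(hz)$ lie between $0$ and $\Phi(-u)+\Phi(-z)$. Dominated convergence gives
\[
\frac{\beta_1}{h^2}\longrightarrow\Gamma=\int_0^\infty\!\!\int_0^\infty\varphi(u-z)\left(\frac{\varphi(u)}{\Phi(u)}-\frac{\varphi(z)}{\Phi(z)}\right)\left(\frac1{\Phi(u)}-\frac1{\Phi(z)}\right)du\,dz .
\]
Both $\varphi/\Phi$ and $1/\Phi$ are strictly decreasing on $[0,\infty)$, so $\Gamma>0$. Theorem \ref{thm} and Proposition \ref{prop} now give
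\[
\sqrt n\,(\est-\WATE)=\Gamma\,n^{1/10}\,(1+o_p(1)),
\]
which contradicts \eqref{claim}.

\subsection{A counterexample from long links}\label{b:tails}

Keep the same covariates, and take $g(y)=(1+y^2)^{-3}$, $s_n=n^{3/10}$ and $M=1535$. The original hypotheses hold with $L=3$, because $\sqrt n\,r^2\to0$. Assumption \ref{a:net} holds as well, except that $g$ has unbounded support.

Let $\nu=\lceil n^{1/30}\rceil$. For $k=0,\dots,9$, divide the square into level-$k$ cells of side $\nu^{-k}$. The following statements hold together with probability approaching one, by Chernoff and a union bound.

\begin{itemize}
\item Every level-$k$ cell holds at least $n\nu^{-2k}/2\ge cn^{2/5}$ individuals.
\item Any two level-$(k+1)$ cells within one level-$k$ cell are joined by a link. Indeed, given the covariates, the expected number of such links is at least $c\,n^2\nu^{-4k-4}(s_n\nu^{-k})^{-6}\ge cn^{1/15}$.
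\item Any two individuals in one level-$9$ cell have a common friend, since links within such a cell have probability at least $c$.
\end{itemize}

Let $H_k$ be the largest network distance between two individuals in the same level-$k$ cell. Then $H_9\le2$ and $H_k\le2H_{k+1}+1$, so $H_0\le3\cdot2^9-1=M$. Every comparison group thus contains all other individuals. With $Y_i(0)=0$, $Y_i(1)$ equal to the first coordinate of $X_i$, and $p(x)=(1+x_1)/3$, it follows that $\est\pto\E[Y_i(1)\mid T_i=1]=5/9$, whereas $\WATE\to1/2$.

\subsection{Empty groups in sparse networks}\label{b:sparse}

In place of Assumption \ref{a:net}, suppose that $g$ has bounded support, that $c\le\kappa=o(\ln n)$, and that $|\cG|\ge cn$ with probability approaching one. Put $z_n=\sqrt{\kappa\ln n}$, so that $\kappa=o(z_n)$ and $z_n=o(\ln n)$.

By Markov's inequality, all but $o_p(n)$ of the balls $B_{2r}(X_i)$ hold at most $z_n$ individuals. We can therefore select greedily $cn/z_n$ members of $\cG$ who are more than $2r$ apart and whose groups have at most $z_n$ members. These groups are disjoint. Given the covariates and links, each is entirely untreated with probability at least $c^{z_n}=n^{-o(1)}$, independently of the others. With probability approaching one, $n^{1-o(1)}$ members of $\cG$ then have $\cC_{i1}=\emptyset$, and their imputations are undefined.

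This happens within the original hypotheses. Take $d=2$, a smooth $g$ with bounded support, a large constant $\lambda_n$, and $M=\lceil\ln\ln n\rceil$. Then $r=n^{-1/2+o(1)}$ and \eqref{rates} holds.

\subsection{Regressions that are flat near the boundary}\label{b:flat}

Let $M=1$ and $\int g(y)\|y\|^3dy<\infty$, and suppose that $\nabla\mu_t=0$ within some distance $2\rho>0$ of the boundary. Then $\beta_t=O(h^4)$. To see this, split the integral \eqref{beta}.

If $x$ is within $\rho$ of the boundary, (S3) shows that $\mu_t$ is constant on $B_{c\rho}(x)\cap\cX$. The moment condition then gives $\delta(x)=O(h^3)$, while the bracket has $L^1$ norm $O(h)$.

At points farther than $\rho/2$ from the boundary, a second-order expansion and the symmetry of $g$ give $m=q\int g+O(h^2)$. The same expansion shows that $\delta(x)$ and the bracket are both $O(h^2)$ when $x$ is farther than $\rho$ from the boundary.

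Finally, \eqref{rates} gives $nh^{d+4}\to0$ and $nh^{2L}\to0$. If $\min(L,d)\le4$, then $\sqrt n\,h^4\to0$, and Corollary \ref{cor}b) yields \eqref{claim} under the original rates.

\end{document}
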